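\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ad}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\St}{\mathcal{S}^2}
\newcommand{\Lt}{\mathbb{L}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of the Malliavin maximum principle]{A Short Proof of the Malliavin Maximum Principle for Regime-Switching Forward-Backward Equations with Jumps and Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 60H07, 60H10}
\keywords{Stochastic maximum principle, adjoint equation, Malliavin derivative, regime switching, partial information.}

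\begin{abstract}
Menoukeu-Pamen characterized the critical controls of a regime-switching forward-backward system with jumps through explicit, non-adapted adjoint processes built from Malliavin derivatives. We give a short proof of this theorem: the conditional expectations of those processes solve the ordinary adjoint equation, and the product rule does the rest. The theorem requires the processes to be well defined. We take this to mean that a one-sided diagonal derivative exists and that stated integrability conditions hold; the latter are automatic when the coefficients have bounded derivatives. The same product rule gives the maximum principle with the usual adjoint processes and, under concavity, a corrected form of the sufficient principle.
\end{abstract}

\maketitle

\section{Introduction}

In a regime-switching control problem, the coefficients of the state equation depend on a finite Markov chain. When they are also random, or when the controller sees only part of the filtration, optimal controls are usually sought through a maximum principle. This is a condition on a Hamiltonian whose adjoint variables solve a backward stochastic differential equation (BSDE); see \cite{Bis} for diffusions, \cite{Peng,OS} for forward-backward systems and \cite{ZES} for regime-switching jump-diffusions.

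Meyer-Brandis, \O ksendal and Zhou \cite{MOZ} replaced the BSDE by an explicit non-adapted process $\tilde p$ and its Malliavin derivatives. The method was extended to forward-backward systems in \cite{OS}, to mean-field criteria in \cite{HNZ}, and recently to infinite-dimensional forward-backward systems in \cite{QYCZ}. For regime-switching forward-backward systems, Menoukeu-Pamen \cite{MP} states a sufficient principle (Theorem 3.1 there), an equivalent principle (Theorem 3.4) and the Malliavin principle (Theorem 4.2). The last is our main subject.

The proofs in \cite{MOZ,HNZ,MP} follow one plan. The derivative of the performance functional is expanded by the duality formula. The control is perturbed on an interval $(t,t+h]$, and the variation of the state is written through its flow. The result is differentiated at $h=0$ under the integral signs, several remainders are discarded, and duality is applied again. In \cite{MOZ,MP}, the converse comes from reversing these steps and approximating a general perturbation by step processes.

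We replace this computation by one observation: $E[\tilde p(t)\,|\,\F_t]$ solves the ordinary adjoint BSDE (Proposition \ref{prop}). The Malliavin principle (Theorem \ref{main}) is then a corollary of the equivalent principle, whose proof takes a few lines and is included. The flow representation of the variation, its derivative in $h$ and the approximation argument are not needed. Duality is used in one line, and no existence theorem for BSDEs is used.

As in \cite{MP}, the coefficients are random, the control enters all of them, the subfiltration is arbitrary, and no concavity is required. Two points that are implicit in \cite{MP} have to be fixed. The derivative $D_t\tilde p(t)$ can be read as either of two one-sided limits, and the theorem holds for only one of them (Remark \ref{side}). Taking expectations also requires some integrability. We state it in Assumptions \ref{A3} and \ref{A4}, and show in Remark \ref{auto} that it is automatic under the conditions which \cite{MP} gives for the processes to be well defined.

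The ingredients are known. Section \ref{sec3} is the classical duality argument of \cite{Bis,Peng,OS}. Lemma \ref{trace} is a form of the identity $Z_t=D_tY_t$ for BSDEs \cite{EPQ}, which is used in \cite{DMOR} to compare two adjoint systems for a problem with memory. Proposition \ref{prop} reverses the usual solution of a linear BSDE by an integrating factor; see, e.g., \cite{EPQ,AO}. For diffusions, it is familiar that the adapted adjoint is a conditional expectation of a pathwise one; see \cite{DH,MT} for recent uses. Our contribution is to make this identification for the process $\tilde p$ and to derive the theorem from it.

Section \ref{sec2} describes the model. Section \ref{sec3} treats the two principles based on the adjoint BSDE; the sufficient one needs a correction and is not used afterwards. Section \ref{sec4} proves the Malliavin principle, and Section \ref{sec5} revisits an example from \cite{MP}.

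\section{Framework}\label{sec2}

Fix $T>0$. Let $B$ be a Brownian motion and $\alpha$ a Markov chain on $\{e_1,\dots,e_d\}$ with rates $\lambda_{ij}$. The number $\Phi_j$ of jumps into $e_j$ has intensity $\lambda_j(t)=\sum_{i\ne j}\lambda_{ij}1_{\{\alpha(t-)=e_i\}}$. Let $N$ be a jump measure on $[0,T]\times\mathbb{R}_0$, where $\mathbb{R}_0=\mathbb{R}\setminus\{0\}$, having no jump in common with $\alpha$. Its compensator is $\nu_\alpha(\mathrm{d}\zeta)\dd t$, where $\nu_\alpha$ is a L\'evy measure $\nu_i$ on $\{\alpha(t-)=e_i\}$. Write $\widetilde\Phi$ and $\widetilde N_\alpha$ for the compensated processes, and $(\F_t)$ for the augmented filtration of $(B,N,\alpha)$.

For triples $c=(c^B,c^N(\cdot),c^\Phi)$ and $e=(e^B,e^N(\cdot),e^\Phi)$ we abbreviate
\begin{align*}
c\dd M&=c^B\dd B+\int_{\mathbb{R}_0}c^N(\zeta)\,\widetilde N_\alpha(\mathrm{d}\zeta,\mathrm{d}t)+c^\Phi\cdot\mathrm{d}\widetilde\Phi,\\
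\ip{c}{e}&=c^Be^B+\int_{\mathbb{R}_0}c^Ne^N\dd\nu_\alpha+\sum_{j=1}^d c^\Phi_je^\Phi_j\lambda_j(t),\qquad \|c\|^2=\ip{c}{c}.
\end{align*}
In a differential $a\dd t+c\dd M$, the coefficients are taken in their predictable versions and satisfy $\int_0^T(|a|+\|c\|^2)\dd t<\infty$ a.s. Let $\Lt$ be the space of measurable, not necessarily adapted, triples with $E\int_0^T\|c\|^2\dd t<\infty$. Let $\St$ be the space of c\`adl\`ag adapted processes $U$ with $U^*:=\sup_t|U(t)|\in L^2(P)$.

We use two standard facts of stochastic calculus. First, every semimartingale $U\in\St$ has a decomposition
\begin{equation}\label{dec}
\mathrm{d}U=\mathrm{d}R+c\dd M,\qquad R\text{ predictable and of finite variation}.
\end{equation}
This is the canonical decomposition \cite[II.2.27--28]{JS} combined with martingale representation \cite[III.4.29]{JS}. The predictable finite variation part of a special semimartingale is unique, and we call it the \emph{drift}. Second, if $U$ has the form \eqref{dec} and $\mathrm{d}U'=a'\dd t+c'\dd M$, the product rule \cite[I.4.45--50]{JS} says that
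\begin{equation}\label{prod}
UU'\text{ has drift }\ U'(t-)\dd R+\big(Ua'+\ip{c}{c'}\big)\dd t.
\end{equation}

The controlled system and the performance functional are
\begin{align}
\mathrm{d}X&=b(t,X,\alpha,u)\dd t+\Sigma(t,X,\alpha,u)\dd M, & X(0)&=x_0,\label{X}\\
\mathrm{d}Y&=-g(t,X,\alpha,Y,Z,u)\dd t+Z\dd M, & Y(T)&=h(X(T),\alpha(T)),\label{Y}
\end{align}
\begin{equation}\label{J}
J(u)=E\Big[\int_0^Tf(t,X,\alpha,Y,Z,u)\dd t+\varphi(X(T),\alpha(T))+\psi(Y(0))\Big].
\end{equation}
Here $\Sigma=(\sigma,\gamma,\eta)$, and $Z$ is the triple called $(Z,K,V)$ in \cite{MP}. The functions $b,\Sigma,g,f$ may depend on $\omega$ in an adapted way, and all coefficients are $C^1$ in $(x,y,z,u)$. Subscripts denote derivatives evaluated along the trajectory under study. Gradients in $z$ refer to $\ip{\cdot}{\cdot}$.

Let $\Ec_t\subset\F_t$ be a subfiltration and $\mathcal U\subset\mathbb{R}$ a convex set. The admissible controls form a family $\Ad$ of $(\Ec_t)$-predictable, $\mathcal U$-valued processes. For each of them, \eqref{X}--\eqref{Y} is uniquely solvable, \eqref{J} converges absolutely, and the first derivatives of $f,\varphi,\psi$ are square integrable along the trajectory. The problem is to maximize $J$ over $\Ad$.

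\section{Maximum principles with the adjoint equation}\label{sec3}

The Hamiltonian is
\begin{equation}\label{H}
H=f+Ag+pb+\ip{Q}{\Sigma},
\end{equation}
where $Q$ is the triple called $(q,r,w)$ in \cite{MP}. The adjoint equations of a control are
\begin{align}
\mathrm{d}A&=H_y\dd t+H_z\dd M, & A(0)&=\psi'(Y(0)),\label{A}\\
\mathrm{d}p&=-H_x\dd t+Q\dd M, & p(T)&=F:=\varphi_x+A(T)h_x,\label{p}
\end{align}
and solutions are understood to have $A,p\in\St$. Equation \eqref{A} does not involve $(p,Q)$.

\begin{lem}\label{dual}
Let $(A,p,Q)$ solve \eqref{A}--\eqref{p}. Let $x,y\in\St$ satisfy $\mathrm{d}x=b^1\dd t+\Sigma^1\dd M$ and $\mathrm{d}y=-g^1\dd t+z\dd M$. Put $W=px-Ay$ and
\[
w=Ag^1+pb^1+\ip{Q}{\Sigma^1}-H_xx-H_yy-\ip{H_z}{z}.
\]
If $w\in L^1(\mathrm{d}t\otimes P)$, then $E[W(T)-W(0)]=E\int_0^Tw\dd t$.
\end{lem}

\begin{proof}
By \eqref{prod}, $W-\int_0^\cdot w\dd t$ is a local martingale. Its supremum is integrable, so it is a martingale.
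\end{proof}

\subsection{A sufficient maximum principle}
Fix $\hat u\in\Ad$ with state $\hat\Xi=(\hat X,\hat Y,\hat Z)$ and a solution $(A,p,Q)$ of \eqref{A}--\eqref{p}. Write $H(t,\xi,v)$ for the Hamiltonian with these adjoint processes, state $\xi$ and control $v$. Given another $u\in\Ad$, let $\delta$ denote the value along $u$ minus the value along $\hat u$, and set
\[
m_t(\varepsilon)=\esssup_v E\big[H(t,\hat\Xi(t)+\varepsilon\,\delta\Xi(t),v)\,\big|\,\Ec_t\big],\qquad |\varepsilon|\le1.
\]
Here $v$ runs over the $\Ec_t$-measurable $\mathcal U$-valued variables, and the conditional expectations are assumed to exist.

\begin{thm}[Sufficient maximum principle]\label{suff}
Suppose that, for every $u\in\Ad$ and a.e.\ $t$:
\begin{enumerate}
\item $\psi$ and $x\mapsto\varphi(x,\alpha(T))+A(T)h(x,\alpha(T))$ are concave;
\item $m_t$ is concave;
\item $m_t(0)=E[H(t,\hat\Xi(t),\hat u(t))\,|\,\Ec_t]$;
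\item $\delta X,\delta Y\in\St$, $\delta H-H_\xi\cdot\delta\Xi\in L^1(\mathrm{d}t\otimes P)$, and $H(t,\hat\Xi+\varepsilon\,\delta\Xi,\hat u)$ may be differentiated at $\varepsilon=0$ under $E[\,\cdot\,|\,\Ec_t]$.
\end{enumerate}
Then $\hat u$ is optimal.
\end{thm}

\begin{proof}
Apply Lemma \ref{dual} to $(\delta X,\delta Y,\delta Z)$, for which $w=\delta H-H_\xi\cdot\delta\Xi-\delta f$. By (1), $\delta\varphi\le W(T)$ and $\delta\psi\le-W(0)$. Hence $J(u)-J(\hat u)\le E\int_0^T(\delta H-H_\xi\cdot\delta\Xi)\dd t$. By (2) and (3), for $0<\varepsilon\le 1$,
\[
E[\delta H\,|\,\Ec_t]\le m_t(1)-m_t(0)\le\frac{m_t(0)-m_t(-\varepsilon)}{\varepsilon}
\le E\Big[\frac{H(t,\hat\Xi,\hat u)-H(t,\hat\Xi-\varepsilon\,\delta\Xi,\hat u)}{\varepsilon}\,\Big|\,\Ec_t\Big].
\]
The right side tends to $E[H_\xi\cdot\delta\Xi\,|\,\Ec_t]$ as $\varepsilon\downarrow0$, so $J(u)\le J(\hat u)$.
\end{proof}

\begin{rem}
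In \cite[Theorem 3.1]{MP}, $\varphi$ and $h$ are assumed concave with no sign condition on $A(T)$, and (2) is imposed only for deterministic states. Neither is enough. In the following examples $x_0=0$, $\mathcal U=[-1,1]$, $\hat u=0$, and unlisted coefficients vanish. Both have $p=0$ and $Q=0$, and both satisfy the hypotheses printed there.

If $b=u$, $h=-x^2$ and $\psi(y)=-y$, then $H\equiv0$, but $J(1)=T^2>J(0)=0$.

If $\Ec_t$ is trivial, $\sigma=u$ and $f=(B(t)^2-t)x^2$, then $E[H]=0$ at every deterministic state, but $J(1)=2T^3/3>J(0)=0$.
\end{rem}

\subsection{An equivalent maximum principle}
From now on $u\in\Ad$ is fixed. We make the three assumptions of \cite{MP}, with the meaning of the third written out.

\begin{asum}\label{A1}
If $t\in[0,T]$ and $\theta$ is bounded and $\Ec_t$-measurable, then $\theta1_{(t,T)}\in\Ad$.
\end{asum}

\begin{asum}\label{A2}
If $\beta\in\Ad$ is bounded, then $u+\ell\beta\in\Ad$ for all small $|\ell|$.
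\end{asum}

\begin{asum}\label{A3}
For bounded $\beta\in\Ad$, the state of $u+\ell\beta$ has a derivative $(x_1,y_1,z_1)\in\St\times\St\times\Lt$ at $\ell=0$, and \eqref{X}--\eqref{J} may be differentiated under the integral signs. That is, writing $\dot c=c_xx_1+c_yy_1+\ip{c_z}{z_1}+c_u\beta$ for a coefficient $c$,
\begin{gather*}
\mathrm{d}x_1=\dot b\dd t+\dot\Sigma\dd M,\quad x_1(0)=0,\qquad
\mathrm{d}y_1=-\dot g\dd t+z_1\dd M,\quad y_1(T)=h_xx_1(T),\\
J'(\beta):=\frac{\mathrm{d}}{\mathrm{d}\ell}J(u+\ell\beta)\Big|_{\ell=0}
=E\Big[\int_0^T\dot f\dd t+\varphi_xx_1(T)+\psi'(Y(0))y_1(0)\Big].
\end{gather*}
\end{asum}

We call $u$ \emph{critical} if $J'(\beta)=0$ for all bounded $\beta\in\Ad$.

\begin{thm}[Equivalent maximum principle]\label{equiv}
Let Assumptions \ref{A1}--\ref{A3} hold, let $(A,p,Q)$ solve \eqref{A}--\eqref{p}, and let $H_u\in L^1(\mathrm{d}t\otimes P)$. Then
\begin{equation}\label{grad}
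J'(\beta)=E\int_0^TH_u\beta\dd t\qquad\text{for all bounded }\beta\in\Ad,
\end{equation}
and $u$ is critical if and only if $E[H_u(t)\,|\,\Ec_t]=0$ for a.e.\ $t$.
\end{thm}

\begin{proof}
Apply Lemma \ref{dual} to $(x_1,y_1,z_1)$. By \eqref{H}, $w=H_u\beta-\dot f$, which is integrable. Moreover $W(T)-W(0)=\varphi_xx_1(T)+\psi'(Y(0))y_1(0)$. This gives \eqref{grad}.

It remains to see that, for any process $\chi\in L^1(\mathrm{d}t\otimes P)$, adapted or not,
\begin{equation}\label{test}
E\int_0^T\chi\beta\dd t=0\ \text{ for all bounded }\beta\in\Ad
\iff E[\chi(t)\,|\,\Ec_t]=0\ \text{ for a.e.\ }t.
\end{equation}
The right side implies the left because $\beta(t)$ is $\Ec_t$-measurable. Conversely, testing with $\theta1_{(t,T)}$ and $\theta1_{(t+\varepsilon,T)}$ gives $E[\varepsilon^{-1}\int_t^{t+\varepsilon}\chi\dd s\,|\,\Ec_t]=0$. By Lebesgue's differentiation theorem for Bochner integrals, these averages converge to $\chi(t)$ in $L^1(P)$ for a.e.\ $t$.
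\end{proof}

\section{The Malliavin maximum principle}\label{sec4}

Let $D=(D^B,D^{\widetilde N_\alpha},D^{\widetilde\Phi})$ be the Malliavin derivative, which maps its domain $\mathbb{D}_{1,2}\subset L^2(P)$ into $\Lt$. The only property used in the proof is the duality formula, which is also the starting point of \cite{MP} (see \cite{Nua,DOP}):
\begin{equation}\label{duality}
E\Big[\xi\int_0^T\phi\dd M\Big]=E\int_0^T\ip{D_t\xi}{\phi(t)}\dd t,
\qquad \xi\in\mathbb{D}_{1,2},\ \ \phi\in\Lt\text{ predictable}.
\end{equation}

Let $\rho$ be a measurable process with values in $\mathbb{D}_{1,2}$. Since $D_r\rho(t)$ is defined only for a.e.\ $r$, the expression $D_t\rho(t)$ needs a definition. We say that $\rho$ has the \emph{diagonal derivative} $D^+\rho\in\Lt$ if, along some sequence of partitions of $[0,T]$ with mesh tending to zero,
\[
D_t\rho(t^n)\longrightarrow D^+\rho(t)\quad\text{weakly in }\Lt,
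\]
where $t^n$ is the first point $\ge t$ of the $n$th partition. This is a weak form of the usual one-sided trace $\lim_{s\downarrow t}D_t\rho(s)$; see \cite[Section 3.1]{Nua}.

Let $A\in\St$ solve \eqref{A}, and let $\Gamma$ be the stochastic exponential given by
\[
\mathrm{d}\Gamma=\Gamma(t-)\,(b_x\dd t+\Sigma_x\dd M),\qquad\Gamma(0)=1.
\]
The explicit processes of \cite{MP} are $G(t,s)=\Gamma(s)/\Gamma(t)$ and
\begin{align}
\kappa(t)&=F+\int_t^Tf_x(s)\dd s, & k&=Ag_x+\kappa b_x+\ip{D^+\kappa}{\Sigma_x},\label{kappa}\\
\tilde p(t)&=\kappa(t)+\int_t^Tk(s)G(t,s)\dd s, & \tilde H_u&=f_u+Ag_u+\tilde p\,b_u+\ip{D^+\tilde p}{\Sigma_u}.\label{ptilde}
\end{align}
In the notation used there, $A=\tilde A$, $k=\partial H_0/\partial x$, $k(s)G(t,s)=\Theta(t,s)$ and $D^+\tilde p=(\tilde q,\tilde r,\tilde w)$. These processes are assumed in \cite{MP} to be well defined. We give that assumption the following meaning.

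\begin{asum}\label{A4}
\textup{(a)} $\Gamma$ exists, and $\gamma_x>-1$, $\eta^j_x>-1$, as the logarithms in the formula for $G$ in \cite{MP} require. The processes $\kappa$ and $\tilde p$ have diagonal derivatives.

\textup{(b)} $\Gamma k$ and $\tilde H_u$ belong to $L^1(\mathrm{d}t\otimes P)$. The variables $E[\tilde p(t)\,|\,\F_t]$, $t\in[0,T]$, are dominated by one element of $L^2(P)$.
\end{asum}

\begin{thm}[Malliavin maximum principle]\label{main}
Let $u\in\Ad$, let $A\in\St$ solve \eqref{A}, and let Assumptions \ref{A1}--\ref{A4} hold. The following are equivalent:
\begin{enumerate}
\item $\dfrac{\mathrm{d}}{\mathrm{d}\ell}J(u+\ell\beta)\Big|_{\ell=0}=0$ for all bounded $\beta\in\Ad$;
\item $E[\tilde H_u(t)\,|\,\Ec_t]=0$ a.s., for a.e.\ $t\in[0,T]$.
\end{enumerate}
\end{thm}

Write $\bar\rho(t)=E[\rho(t)\,|\,\F_t]$. Let $\Pi$ denote conditional expectation given the $(\F_t)$-predictable $\sigma$-field under the finite measure $\mathrm{d}t\otimes P$. As usual, it is defined for every process that is integrable on each of a sequence of predictable sets exhausting the space. We first show that conditioning turns a diagonal derivative into a martingale integrand.

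\begin{lem}\label{trace}
Let $\rho$ have a diagonal derivative, and suppose that $\bar\rho\in\St$ and $\mathrm{d}\bar\rho=a\dd t+Q\dd M$. Then, $\mathrm{d}t\otimes P$-a.e.,
\[
\Pi\rho=\bar\rho\qquad\text{and}\qquad\Pi\ip{D^+\rho}{c}=\ip{Q}{c}
\]
for every predictable triple $c$ with $\|c\|<\infty$.
\end{lem}

\begin{proof}
The first identity is the tower property. For the second, fix $m\ge1$ and let $\tau$ be the first time at which $\int_0^t(|a|+\|Q\|^2)\dd s$ reaches $m$, or $T$ if there is none. Let $S$ be a predictable subset of $\{t\le\tau,\ \|c\|\le m\}$. Put $\phi=c1_S$ and $I=\int_0^\cdot\phi\dd M$, a martingale in $\St$ that is constant after $\tau$.

Let $\Delta_i$ denote the increment over the interval $(t_{i-1},t_i]$ of the $n$th partition. By \eqref{duality} and conditioning,
\[
E\int_0^T\ip{D_t\rho(t^n)}{\phi}\dd t=\sum_iE[\rho(t_i)\,\Delta_iI]=\sum_iE[\Delta_i\bar\rho\;\Delta_iI].
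\]
Split $\bar\rho-\bar\rho(0)$ into $\int_0^{\cdot\wedge\tau}Q\dd M$, $\int_0^{\cdot\wedge\tau}a\dd t$ and $\bar\rho-\bar\rho(\cdot\wedge\tau)$. By the It\^o isometry, the first part contributes exactly $E\int_0^T\ip{Q}{\phi}\dd t$ to the last sum. The other two contribute the expectation of
\[
\int_0^\tau a(t)\,\Delta^nI(t)\dd t+\big(\bar\rho(\tau^n)-\bar\rho(\tau)\big)\,\Delta^nI(\tau),
\]
where $\Delta^nI(t)=\Delta_iI$ for $t\in(t_{i-1},t_i]$. This variable is bounded by $2I^*(m+2\bar\rho^{\,*})\in L^1(P)$. It tends to zero a.s., because $I$ has countably many jumps and $\bar\rho$ is right-continuous. Hence $E\int_0^T1_S\ip{D^+\rho-Q}{c}\dd t=0$. As $S$ and $m$ are arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{prop}
Let $u\in\Ad$, let $A\in\St$ solve \eqref{A}, and let Assumption \ref{A4} hold. Then $p(t):=E[\tilde p(t)\,|\,\F_t]$ solves the adjoint equation \eqref{p} for some $Q$.
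\end{prop}

\begin{proof}
Since $F=\kappa(T)$ and $f_x$ are square integrable, $\bar\kappa+\int_0^\cdot f_x\dd s$ is a martingale in $\St$. Thus $\bar\kappa\in\St$ and, for some $Q_0$,
\begin{equation}\label{one}
\mathrm{d}\bar\kappa=-f_x\dd t+Q_0\dd M.
\end{equation}
Lemma \ref{trace}, applied to $\kappa$, gives
\begin{equation}\label{two}
\Pi k=Ag_x+\bar\kappa b_x+\ip{Q_0}{\Sigma_x}.
\end{equation}

Let $\pi=p-\bar\kappa$. By \eqref{ptilde},
\[
\Gamma(t)\pi(t)=E\Big[\int_t^T\Gamma k\dd s\,\Big|\,\F_t\Big]=E\Big[\int_t^T\Gamma\,\Pi k\dd s\,\Big|\,\F_t\Big].
\]
The second equality holds because $(t,T]\times S$ is predictable for every $S\in\F_t$. So $\Gamma\pi$ is a semimartingale with drift $-\Gamma\,\Pi k\dd t$. By Assumption \ref{A4}(a), $\Gamma$ and its left limits are positive, so $\pi$ is a semimartingale too. It lies in $\St$ by Assumption \ref{A4}(b).

Write $\mathrm{d}\pi=\mathrm{d}R+Q_1\dd M$ as in \eqref{dec}. By \eqref{prod}, the drift of $\Gamma\pi$ also equals $\Gamma(t-)\big\{\mathrm{d}R+(\pi b_x+\ip{Q_1}{\Sigma_x})\dd t\big\}$. Comparing the two expressions yields
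\begin{equation}\label{three}
\mathrm{d}\pi=-\big(\Pi k+\pi b_x+\ip{Q_1}{\Sigma_x}\big)\dd t+Q_1\dd M.
\end{equation}
Add \eqref{one} and \eqref{three}, and insert \eqref{two}. With $Q=Q_0+Q_1$ we obtain
\[
\mathrm{d}p=-\big(f_x+Ag_x+pb_x+\ip{Q}{\Sigma_x}\big)\dd t+Q\dd M,\qquad p(T)=F,
\]
which is \eqref{p}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Form $H$ with the pair $(p,Q)$ of Proposition \ref{prop}. Lemma \ref{trace}, applied to $\tilde p$, gives $\Pi\tilde H_u=H_u$. In particular, $H_u$ is integrable. Every bounded $\beta\in\Ad$ is predictable, so \eqref{grad} gives
\[
J'(\beta)=E\int_0^TH_u\beta\dd t=E\int_0^T\tilde H_u\beta\dd t.
\]
Now apply \eqref{test} to $\chi=\tilde H_u$.
\end{proof}

The next two remarks compare our hypotheses with those of \cite{MP}. They are not part of the proof.

\begin{rem}[The diagonal]\label{side}
In \cite[Theorem 4.2]{MP}, $F$ and $f_x$ have square integrable Malliavin derivatives. By the Cauchy--Schwarz inequality, $D^+\kappa(t)$ then exists and equals $D_tF+\int_t^TD_tf_x(s)\dd s$, the expression used there.

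For $\tilde p$, the side of the limit matters. Take bounded controls, $x_0=0$, $\sigma=x+u$, $g=x$, $\psi(y)=y$, and all other coefficients zero. Then $J(u)=E\int_0^TX\dd t=0$, so every control is critical. Here $A=k=1$, $\kappa=0$ and
\[
\tilde p(t)=\int_t^Te^{B(s)-B(t)-(s-t)/2}\dd s.
\]
For $r<t$ we have $D_r\tilde p(t)=0$, so $\tilde H_u=0$, as the theorem asserts. But as $r\downarrow t$, $D^B_r\tilde p(t)$ tends to $\tilde p(t)>0$. With that reading of $D_t\tilde p(t)$ the theorem would be false.
\end{rem}

\begin{rem}[Integrability]\label{auto}
The conditions $A,x_1,y_1\in\St$ and Assumption \ref{A4}(b) are not displayed in \cite[Theorem 4.2]{MP}. They take the place of the passages to expectations and the interchanges of limits made in its proof, and we make no claim when they fail.

To ensure that the processes are well defined, \cite[Remarks 3.3 and 4.1]{MP} asks for bounded first derivatives of $b,\Sigma,g$; for $\gamma$ we read this as a bound both pointwise and in $L^2(\nu_\alpha)$. In that case our integrability conditions add nothing. Gronwall's lemma gives $A,x_1\in\St$. The equation for $y_1$ gives $y_1\in\St$, since $y_1$ and $z_1$ are assumed square integrable in \cite{MP}. Next, $k\in L^2(\mathrm{d}t\otimes P)$ by \eqref{kappa}, and $E[G(t,s)^4\,|\,\F_t]\le C$ by It\^o's formula. Hence $\Gamma k$, $\tilde p$ and $\tilde H_u$ are integrable. Finally, H\"older's inequality gives
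\[
\big|E[\tilde p(t)\,|\,\F_t]\big|\le\bar\kappa^*+C\,E\Big[\int_0^T|k|^{4/3}\dd s\,\Big|\,\F_t\Big]^{3/4}.
\]
The supremum of the right side is in $L^2(P)$, by Doob's inequality with exponent $3/2$.

Theorem \ref{main} itself requires neither bounded derivatives nor the Malliavin differentiability of each $\Theta(t,s)$.
\end{rem}

\section{An application}\label{sec5}

Working with $p$ in place of $\tilde p$ also shortens the non-concave example of \cite[Section 5]{MP}. Let $\Ad$ consist of all square integrable $(\Ec_t)$-predictable controls, and let
\begin{gather*}
\mathrm{d}X=u\Big(\sigma(t)\dd B+\int_{\mathbb{R}_0}\gamma(t,\zeta)\,\widetilde N_\alpha(\mathrm{d}\zeta,\mathrm{d}t)\Big),\qquad X(0)=0,\\
J(u)=E\Big[\int_0^T\big(C_1(\alpha)u+C_2(\alpha)u^2+C_3(\alpha)X^2\big)\dd t+C_4(\alpha(T))X(T)^2\Big].
\end{gather*}
Suppose that $v(t)=\sigma(t)^2+\int\gamma(t,\cdot)^2\dd\nu_\alpha$ is bounded. Assumptions \ref{A1}--\ref{A3} hold because $X$ is linear and $J$ is quadratic in $u$. Put
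\[
c(t)=E\Big[C_4(\alpha(T))+\int_t^TC_3(\alpha(s))\dd s\,\Big|\,\F_t\Big].
\]
This is a bounded function of $(t,\alpha(t))$. Its drift is $-C_3(\alpha)\dd t$, and its martingale part involves only $\widetilde\Phi$. By the product rule, $p=2cX$ solves \eqref{p}, with $\ip{Q}{\Sigma_u}=2cvu$. Theorem \ref{equiv} shows that $u$ is critical if and only if
\[
E[C_1(\alpha(t))\,|\,\Ec_t]+2u(t)\,E[C_2(\alpha(t))+c(t)v(t)\,|\,\Ec_t]=0\qquad\text{for a.e.\ }t.
\]
For two states and $\Ec_t=\F_t$, solving for $u$ gives the formula in \cite[Theorem 5.3]{MP}. No Malliavin differentiability of the control is needed.

\end{document}
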